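# Parsing by Superposition: How Much Thought Context-Free Languages Require

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-free grammars are a standard testbed for language models, yet it has been open how much intermediate reasoning a shallow transformer needs to parse them. For inputs of length $n$, general constructions use $O(n)$ layers, $O(n^6)$ padding tokens, or a chain of thought as long as the running time of a parser. We prove that a two-layer transformer of width $O(n)$ recognizes any context-free language with **one continuous thought per word**. With suitable activations it also computes the exact next-word distribution of a probabilistic grammar. Its total cost, $O(n^3)$ operations, equals that of classical chart parsing. Each thought describes a superposition of all parser stacks, and attention to earlier thoughts pops all of them at once. More generally, $O(n^2/r)$ thoughts of $r\le n$ bits suffice, and hence so do $O(n^2)$ discrete tokens.

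We give two nearly matching lower bounds, both valid at every polynomial width. Unconditionally, a cancellation-free reasoner must store $\Omega(n^2/\log^6 n)$ numbers. For general shallow reasoners, $O(n^{2-\varepsilon})$ bits of thought would let one search every propositional planning problem with $N$ states in polynomial time and $N^{1-\Omega(\varepsilon)}$ space.

## 1 Introduction

Transformers trained on text from a context-free grammar learn to predict it well, and their hidden states resemble the tables of a parser [Allen-Zhu and Li, 2023; Zhao et al., 2023]. The constructions that explain this ability are much more expensive than the parsers they imitate. A chart parser reads $n$ words from left to right in $O(n^3)$ time. The transformer of Zhao et al. [2023] has $O(n)$ layers, and that of Jerad et al. [2026] appends $O(n^6)$ padding tokens.

Chain of thought (CoT) does not obviously help. Merrill and Sabharwal [2024] observe that a fixed transformer with linearly many discrete thinking tokens cannot recognize all context-free languages, unless these can be parsed in nearly quadratic time. Let $\omega$ be the matrix multiplication exponent. Writing out Valiant's parser [1975] takes $n^{\omega+o(1)}$ tokens. The clique hypothesis gives a lower bound of $n^{\omega/2-o(1)}$ tokens, by way of Abboud et al. [2015], but that bound disappears once the width is linear in $n$. Two questions remain. Can a transformer parse at the cost of a chart parser? And how much must it write down while doing so?

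We answer the first question positively. For the second we show that $O(n^2)$ bits suffice and that the exponent 2 is optimal. The optimality is unconditional for cancellation-free computation, and rests on a hypothesis about graph search in general. Table 1 compares the constructions.

| Construction | Layers | Extra positions | Width | Operations |
|---|---|---|---|---|
| Inside–outside [Zhao et al., 2023] | $O(n)$ | $0$ | $O(n)$ | $O(n^4)$ |
| Valiant's parser as discrete CoT [Merrill and Sabharwal, 2024] | $O(1)$ | $n^{\omega+o(1)}$ | $O(1)$ | $n^{2\omega+o(1)}$ |
| Looping and padding [Jerad et al., 2026] | $O(\log n)$ | $O(n^6)$ | $O(1)$ | $O(n^{12}\log n)$ |
| **Continuous thought (Theorems 1 and 2)** | $2$ | $n$ | $O(n)$ | $O(n^3)$ |

*Table 1: Constructions for an arbitrary fixed grammar. The operation counts are ours and assume dense evaluation.*

The construction applies the idea of Zhu et al. [2025]. In their solution of graph reachability, a continuous thought is a superposition of search states. One attention step advances all of them, and an MLP removes the noise. A parser seems to be out of reach of this method, because its states are stacks and there are exponentially many of them. However, every stack is a new top placed on an older stack. A thought therefore only needs to hold a superposition of *pointers to earlier thoughts*. The graph being searched is then the chain of thought itself.

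### 1.1 Related works

**Reasoning in a continuous space.** Hao et al. [2024] introduced chains of continuous thought. Zhu et al. [2025] and Gozeten et al. [2025] explain their power by superposition, and Yin and Gao [2026] study polynomially long chains. Xu and Sato [2025] relate polylogarithmically many latent steps to threshold circuits. Applied to the circuits of Ruzzo [1980], such simulations parse in few steps, but carry a state with $\Theta(n^4)$ entries.

**Transformers and grammars.** Besides the work in Table 1, Feng et al. [2023] simulate dynamic programs with discrete CoT, and Nandakumar et al. [2026] treat grammars of bounded depth. A recent preprint [arXiv:2612.49786] reports an autoregressive construction with Earley-style states in logarithmic depth. Our depth is constant, and our subject is the amount of thought.

**Parsing with shared stacks.** The recurrence in Lemma 3 is not new. It is a form of Lang's algorithm [1974], whose weighted version DuSell and Chiang [2020, 2024] build into networks as a special module. Dudek and Gawrychowski [2024] reduce online recognition to matrix–vector products. Our contribution on this side is that ordinary softmax attention over continuous thoughts performs the recurrence, with no added module.

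**Lower bounds.** Amiri et al. [2025] prove linear CoT lower bounds for hard attention. Our unconditional bound uses the parse-tree method of Jerrum and Snir [1982] and a product decomposition in the style of Hrubeš and Yehudayoff [2011]. Our conditional bound combines the space simulation of Merrill and Sabharwal [2024], a variant of Greibach's hardest language [1973], and the checkpointing idea of Barnes et al. [1998]. Splitting a state between automata follows Karakostas et al. [2003].

## 2 Preliminaries

**Basic notations.** We write $\mathbf e_i$ for a standard basis vector, $\mathbb 1\{\cdot\}$ for an indicator, and $\lambda$ for the empty string. The grammar is fixed, and constants in $O(\cdot)$ may depend on it.

**Grammars.** Grammars over an alphabet $\Sigma$ are in Chomsky normal form, with nonnegative weights on the rules $A\to BC$ and $A\to a$. The *inside weight* $I(w)$ is the total weight of the parse trees of $w$. An unweighted grammar has all rule weights equal to one, and its language is $\{w:I(w)>0\}$. In a *probabilistic grammar* (PCFG), the weights of the rules of each nonterminal sum to one, and derivations from each nonterminal end with probability one.

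**Stack machines.** A stack machine has a finite alphabet $\Gamma$ with distinguished symbols $Z$ and $\bot$. It has weights $p(A\to a\gamma)\ge0$ for $A\in\Gamma$, $a\in\Sigma$ and $\gamma\in\Gamma^*$ with $|\gamma|\le2$. It starts with the stack $Z$. On reading $a$ it may replace the stack $A\beta$ by $\gamma\beta$, with weight $p(A\to a\gamma)$.

Let $\Psi_j(\beta)$ be the total weight of the runs on $w_1\cdots w_j$ that end with the stack $\beta$. Let $F_j[A]=\sum_\beta\Psi_j(A\beta)$. The next lemma is classical [Rosenkrantz, 1967; Abney et al., 1999], and Appendix B.1 proves the form we need.

**Lemma 1 (Normal form).** Every grammar has a stack machine with $F_j[\bot]=I(w_1\cdots w_j)$ for all $j\ge1$. For a PCFG it can be chosen so that, for every prefix of positive probability,
$$
\Pr[a\mid w_1\cdots w_j]=\frac{\sum_{A,\gamma}F_j[A]\,p(A\to a\gamma)}{\sum_AF_j[A]},\qquad
\Pr[\text{end}\mid w_1\cdots w_j]=\frac{F_j[\bot]}{\sum_AF_j[A]}.\tag{1}
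$$

**Transformer architectures.** A transformer of width $d$ adds a position embedding, taken from a table, to each input vector in $\mathbb R^d$. Each layer then applies
$$
\mathbf h\leftarrow\mathrm{MLP}\Big(\mathbf h+\sum_{\text{heads}}\mathrm{Attn}(\mathbf h)\Big)
$$
with causal softmax attention. The number of heads and the depth of each MLP are constants. Hidden layers have $O(d)$ units. This is the architecture of Zhu et al. [2025], with biases and a position table and without normalization. As in their work, the parameters depend on the size of the problem.

## 3 Problem Formulations

**Input structures.** The sequence begins with a start symbol. In the *prompt-first* layout, the words $w_1,\dots,w_n$ come next, followed by all the thoughts. In the *interleaved* layout, each word is followed by its own thoughts, so the model works online.

**Thoughts and their volume.** A thought is the output at one position, used as the input at the next. It is an *$r$-bit thought* if it has entries in $\{0,1\}$ on $r$ fixed coordinates and vanishes elsewhere. With a vocabulary of $2^r$ thinking tokens, greedy decoding from an affine readout reproduces such a thought. So 1-bit thoughts form an ordinary discrete CoT. The *volume* of a chain is its total number of bits.

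**Shallow reasoners.** A *shallow reasoner* is a logspace-computable map. It takes the input and the thoughts so far, and returns either a verdict or a new thought, which is a nonempty bit string. This covers transformers of constant depth, polynomial width and $O(\log n)$-bit fixed-point precision, with logspace-computable parameters and activations. Indeed, their forward pass composes a constant number of logspace operations.

**Cancellation-free reasoners.** A *soft word* is a vector $x_j\in\mathbb R_{\ge0}^\Sigma$. An ordinary word is one-hot, and a masked word is all ones. The inside weight of $n$ soft words is
$$
I_n(x)=\sum_{w\in\Sigma^n}I(w)\prod_{j=1}^nx_{j,w_j}.
$$
A *cancellation-free reasoner with $K$ amplitudes and step size $\sigma$* is a sequence of polynomials $y_1,\dots,y_K$ with $y_K=I_n$. Each is given by a formula with at most $\sigma$ nodes. The formula has binary $+$ and $\times$ gates, and its leaves are nonnegative constants, variables $x_{j,a}$, and earlier amplitudes.

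The amplitudes are the coordinates of all the thoughts. Polynomial step size allows any step that a polynomial-size, constant-depth circuit of unbounded sums and products can compute.

## 4 Theoretical Results

Section 4.1 gives the attention primitive, and Section 4.2 describes the superposition that a thought holds. Section 4.3 states the constructions and Section 4.4 the lower bounds. Complete proofs are in Appendix B.

### 4.1 Weighted recall

The primitive follows many pointers in one attention step.

**Lemma 2 (Weighted recall).** Consider at most $P$ positions. Each position $s$ holds a vector $\mathbf v_s$ and a tag. The tag is either $\mathbf e_{i(s)}$ with $0\le i(s)\le n$, or zero, in which case $\mathbf v_s=\mathbf 0$. Position $t$ holds weights $\alpha(0),\dots,\alpha(n)\ge0$.

(a) Suppose that every $i$ with $\alpha(i)>0$ tags exactly one position $s\le t$. Suppose that position $t$ also holds $t$ and the numbers $\ln(1+\alpha(i))$. Then two heads and an MLP with squaring units compute $\sum_{s\le t}\alpha(i(s))\mathbf v_s$ exactly.

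(b) Suppose that $\alpha$ and all $\mathbf v_s$ are Boolean, and that every $i$ with $\alpha(i)=1$ tags at least one position $s\le t$. Then one head and a ReLU MLP compute $\bigvee_{s\le t}\alpha(i(s))\mathbf v_s$ exactly.

*Proof sketch.* For (a), one head weights position $s$ in proportion to $1+\alpha(i(s))$, and a uniform head cancels the added one. For (b), selected positions receive a large logit, and a threshold removes what leaks from the others. This is the expand-and-filter step of Zhu et al. [2025]. ∎

### 4.2 Continuous thoughts hold all stacks at once

Write $p_j(A\to\gamma)=p(A\to w_j\gamma)$. For a soft word, write $p_j(A\to\gamma)=\sum_ax_{j,a}\,p(A\to a\gamma)$, and define $\Psi_j$ and $F_j$ with these weights.

We define numbers $X_j[A;i,C,D]$ for $A,C,D\in\Gamma$ and $0\le i<n$. Set $X_0=0$, and for $j\ge1$ set
$$
\alpha_j^{B,D}(i)=\sum_Ap_j(A\to\lambda)\,X_{j-1}[A;i,B,D]+\mathbb 1\{i=j-1\}\,p_j(D\to B),\tag{2}
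$$
$$
X_j[B;k,C,E]=\sum_D\sum_{i<j}\alpha_j^{B,D}(i)\,X_i[D;k,C,E]+\mathbb 1\{k=j-1\}\,p_j(E\to BC).\tag{3}
$$
By induction, $X_j[\,\cdot\,;i,\cdot,\cdot]$ and $\alpha_j^{B,D}(i)$ vanish for $i\ge j$.

**Lemma 3 (Superposition of stacks).** For all $j\le n$, $A,C\in\Gamma$ and $\beta\in\Gamma^*$,
$$
\Psi_j(AC\beta)=\sum_{i<j}\sum_DX_j[A;i,C,D]\,\Psi_i(D\beta).\tag{4}
$$
Moreover, $F_0=\mathbf e_Z$, and for $j\ge 1$,
$$
F_j[B]=\sum_D\sum_{i<j}\alpha_j^{B,D}(i)\,F_i[D]+\sum_{E,C}p_j(E\to BC)\,F_{j-1}[E].\tag{5}
$$

*Proof sketch.* A pop uncovers the second stack symbol. By (4) at time $j-1$, what lies below that symbol is a mixture of what lay below the top at earlier times $i$. The weights of this mixture are $\alpha_j(i)$. Substituting (4) at those times gives (3). ∎

We call $\tau_j=(X_j,F_j)$ the *state*. It has $M=|\Gamma|^3n+|\Gamma|$ coordinates, although $\Psi_j$ may involve exponentially many stacks.

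### 4.3 Reading predictions off the superposition

**Theorem 1 (Recognition).** Fix a grammar with language $L$. For every $n$ and every $1\le r\le M$ there is a three-layer ReLU transformer of width $O(n)$ with the following property, in either layout. It uses $\lceil M/r\rceil$ $r$-bit thoughts per word, and the last thought for $w_j$ contains $\mathbb 1\{w_1\cdots w_j\in L\}$. Fixed-point precision $O(\log n)$ suffices. In particular:

1. For $r=M$, two layers suffice, there are $n$ thoughts, and evaluation takes $O(n^3)$ operations.
2. For $r=1$, the chain consists of $O(n^2)$ discrete tokens.

**Theorem 2 (Exact next-word prediction).** Fix a PCFG. For every $n$ there is a two-layer transformer of width $O(n)$, with one thought per word in either layout, such that:

1. Thought $j$ contains the exact distribution $\Pr[\,\cdot\mid w_1\cdots w_j]$ whenever the prefix has positive probability.
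2. On soft words, thought $n$ contains $I_n(x)$.
3. Let $0<\varepsilon<1$, and round every thought to floating-point numbers of $O(\log(n/\varepsilon))$ bits. On ordinary words, every predicted probability then stays within a factor $e^{\pm\varepsilon}$ of the true one.

The forward pass uses real arithmetic. The activations are ReLU, squaring, $z\mapsto\ln(1+\max(z,0))$, and the reciprocal with $1/0:=0$.

*Proof sketch for both theorems.* The first layer fetches $w_j$ and $\tau_{j-1}$ and computes (2). The second layer uses $\alpha_j$ as a query against the earlier thoughts, which gives the sums in (3) and (5). ∎

### 4.4 Quadratic volume is necessary

Equations (2), (3) and (5) form a cancellation-free reasoner with $O(n^2)$ amplitudes and step size $O(n)$. More computation within each step cannot save much.

**Theorem 3 (Unconditional lower bound).** There is a PCFG such that every cancellation-free reasoner for $I_n$ with step size $n^{O(1)}$ has $\Omega(n^2/\log^6n)$ amplitudes.

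*Proof sketch.* The grammar makes two automata, each with about $n/\log^3n$ states, read a common word. A stored amplitude that covers a substantial proper part of the two runs fixes about two states' worth of bits. It therefore serves roughly a $1/n^2$ fraction of all pairs of runs. The other pairs must be assembled almost entirely within one formula, and a formula of polynomial size assembles very few. ∎

An unconditional bound for all shallow reasoners would separate $\mathsf L$ from $\mathsf P$. We give a reduction instead. In the *intersection problem*, we are given two nondeterministic finite automata, each with at most $m$ states and $m$ transitions. We ask whether they accept a common word.

**Theorem 4 (General lower bound).** There is a context-free language with the following property. Suppose that a shallow reasoner decides it with volume $O(n^{2-\varepsilon})$, where $0<\varepsilon\le1$. Then:

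1. The intersection problem is solvable in polynomial time and $O(m^{2-\varepsilon/5})$ space simultaneously.
2. Propositional (STRIPS) planning with $\nu$ variables and $\mu$ actions is solvable in time $\mathrm{poly}(\mu,2^\nu)$ and space $O(\mu^22^{(1-\varepsilon/10)\nu})$ simultaneously.

To our knowledge, the best space bound for polynomial-time search in directed graphs with $N$ vertices is $N/2^{\Theta(\sqrt{\log N})}$ [Barnes et al., 1998]. We know of no polynomial improvement for these two problems either.

Assume, then, that the intersection problem has no polynomial-time algorithm with space $O(m^{2-\delta})$ for any $\delta>0$. This hypothesis is our own formulation. It is at least as strong as the corresponding conjecture for arbitrary graphs. For the transformers described in Section 3, and for every $\varepsilon>0$, it rules out:

- discrete chains of $O(n^{2-\varepsilon})$ tokens over a polynomial vocabulary;
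- chains of $O(n)$ continuous thoughts of dimension $O(n^{1-\varepsilon})$;
- constant-width models with polylogarithmically many loops and $O(n^{2-\varepsilon})$ padding tokens, where the whole residual stream after a loop counts as one thought.

Under the hypothesis, Theorem 1 thus has the optimal exponent for every $r$.

### 4.5 Discussions

**Role of superposition.** Continuous thoughts do not reduce the volume, which is quadratic for both kinds of chain. They let $\Theta(n)$ useful bits be produced in one forward pass. This is the source of the gap between $n$ thoughts and $n^2$ tokens.

**Scope of the results.** Our width grows with $n$, so we do not determine the chain length for a single transformer of fixed width. Theorem 3 concerns models that are correct on soft words, as chart parsers and Theorem 2 are. For models that only have to be correct on ordinary words, we have only the conditional Theorem 4. We make no claim about training.

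## 5 Conclusions

Thoughts that point to earlier thoughts in superposition let a two-layer transformer parse any context-free language online, at cubic cost. The quadratic volume of these thoughts is nearly optimal for cancellation-free reasoners, and conditionally so for all shallow reasoners. Three questions remain: (1) Can a transformer of fixed width parse with $n^{2+o(1)}$ tokens? (2) Is volume $n^{2+o(1)}$ attainable with $n^{1-\Omega(1)}$ thoughts? (3) Does training find this mechanism?

## References

- A. Abboud, A. Backurs, V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. FOCS, 2015.
- S. Abney, D. McAllester, F. Pereira. Relating probabilistic grammars and automata. ACL, 1999.
- Z. Allen-Zhu, Y. Li. Physics of language models: Part 1. arXiv:2305.13673, 2023.
- A. Amiri, X. Huang, M. Rofin, M. Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. ICML, 2025.
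- G. Barnes, J. Buss, W. Ruzzo, B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. SIAM J. Comput. 27, 1998.
- B. Dudek, P. Gawrychowski. Online context-free recognition in OMv time. CPM, 2024.
- B. DuSell, D. Chiang. Learning context-free languages with nondeterministic stack RNNs. CoNLL, 2020.
- B. DuSell, D. Chiang. Stack attention: Improving the ability of transformers to model hierarchical patterns. ICLR, 2024.
- G. Feng, B. Zhang, Y. Gu, H. Ye, D. He, L. Wang. Towards revealing the mystery behind chain of thought: A theoretical perspective. NeurIPS, 2023.
- H. A. Gozeten et al. Continuous chain of thought enables parallel exploration and reasoning. arXiv:2505.23648, 2025.
- S. Greibach. The hardest context-free language. SIAM J. Comput. 2, 1973.
- S. Hao et al. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.
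- *How transformers represent hierarchies: A local-to-global mechanism.* arXiv:2612.49786.
- P. Hrubeš, A. Yehudayoff. Homogeneous formulas and symmetric polynomials. Comput. Complexity 20, 2011.
- S. Jerad, A. Svete, S. Hao, R. Cotterell, W. Merrill. Context-free recognition with transformers. ICML, 2026. arXiv:2601.01754.
- M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. J. ACM 29, 1982.
- G. Karakostas, R. Lipton, A. Viglas. On the complexity of intersecting finite state automata and NL versus NP. Theoret. Comput. Sci. 302, 2003.
- B. Lang. Deterministic techniques for efficient non-deterministic parsers. ICALP, 1974.
- W. Merrill, A. Sabharwal. The expressive power of transformers with chain of thought. ICLR, 2024.
- V. Nandakumar et al. An expressivity analysis of hierarchical modelling in deep transformers via bounded-depth grammars. arXiv:2606.17522, 2026.
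- D. Rosenkrantz. Matrix equations and normal forms for context-free grammars. J. ACM 14, 1967.
- W. Ruzzo. Tree-size bounded alternation. J. Comput. Syst. Sci. 21, 1980.
- L. Valiant. General context-free recognition in less than cubic time. J. Comput. Syst. Sci. 10, 1975.
- K. Xu, I. Sato. A formal comparison between chain-of-thought and latent thought. arXiv:2509.25239, 2025.
- P. Yin, X.-S. Gao. Turing equivalence and characterizing P with chain of continuous thought softmax transformers. arXiv:2612.05083, 2026.
- H. Zhao, A. Panigrahi, R. Ge, S. Arora. Do transformers parse while predicting the masked word? EMNLP, 2023.
- H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, Y. Tian. Reasoning by superposition: A theoretical perspective on chain of continuous thought. NeurIPS, 2025. arXiv:2505.12514.

## A Notation Details

| Symbol | Meaning |
|---|---|
| $\Psi_j(\beta)$ | weight of the stack $\beta$ after $j$ words |
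| $F_j[A]$ | total weight of the stacks with top $A$ |
| $X_j[A;i,C,D]$ | weight with which the top $D$ at time $i$ has become $AC$ at time $j$ |
| $\alpha_j^{B,D}(i)$ | weight of the pointer from step $j$ to the state $\tau_i$ |
| $\tau_j$, $M$ | the state $(X_j,F_j)$ and its dimension |
| $K$, $\sigma$ | number of amplitudes and step size |

## B Missing Proofs

### B.1 Proof of Lemma 1

Let $q$ denote the rule weights, $S$ the start symbol, and $I_A$ the inside weight from $A$. Define
$$
R_{A,B}(u)=\sum_{h\ge0}\ \sum\ \prod_{t=1}^hq(B_t\to B_{t-1}C_t)\,I_{C_t}(u_t).
$$
The inner sum is over nonterminals $B=B_0,\dots,B_h=A$ and $C_1,\dots,C_h$, and over factorizations $u=u_1\cdots u_h$. Note that $R_{A,B}(\lambda)=\mathbb 1\{A=B\}$. Decomposing a tree along its leftmost branch gives the first identity below. Splitting off the factor $t=1$ then gives the second:
$$
I_A(au)=\sum_Bq(B\to a)R_{A,B}(u),
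$$
$$
R_{A,B}(au)=\sum_{C,D,E}q(D\to BC)\,q(E\to a)\sum_{u=u'u''}R_{C,E}(u')R_{A,D}(u'').
$$

Introduce symbols $[A/B]$ and the following rules:

- $S\to a\,[S/B]$, with weight $q(B\to a)$;
- $[A/B]\to a\,[C/E]\,[A/D]$, with weight $q(D\to BC)\,q(E\to a)$.

Also include, with the same weight, each variant that deletes some right-hand occurrences of symbols of the form $[H/H]$. Add the weights of rules that coincide. By the two identities and induction on length, $[A/B]$ generates each nonempty $u$ with weight $R_{A,B}(u)$, and $S$ generates $w$ with weight $I(w)$.

For a PCFG, let $z(Y)$ be the total weight generated by a symbol $Y$ of the new grammar. Then $z(S)=1$ and $z([A/B])=\sum_{h\ge1}\Lambda^h[A,B]$, where $\Lambda[D,B]=\sum_Cq(D\to BC)$. Leftmost branches are almost surely finite, so $\Lambda^h\to0$ and the series converges.

Remove the symbols with $z=0$. Multiply the weight of each rule $Y\to a\gamma$ by the product of $z$ over the symbols of $\gamma$, and divide it by $z(Y)$. The rules of each symbol now sum to one. The factors telescope along a derivation, so every symbol generates total probability one and $I$ is unchanged.

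A leftmost derivation in the new grammar is a run of a stack machine. To mark the bottom of the stack, add a primed copy of every symbol. For every rule $Y\to a\gamma$, add $Y'\to a\gamma'$ with the same weight. Here $\gamma'$ is $\gamma$ with its last symbol primed, or $\bot$ if $\gamma=\lambda$. Let $Z=S'$, and give $\bot$ no rules.

The top is $\bot$ exactly when the derivation has ended, so $F_j[\bot]=I(w_1\cdots w_j)$. For a PCFG, $F_j[A]$ is the probability that the first $j$ steps emit $w_1\cdots w_j$ and leave $A$ on top. This gives (1). ∎

### B.2 Proof of Lemma 2

Use the tags as keys and the $\mathbf v_s$ as values. Put $a_s=\alpha(i(s))$ at tagged positions and $a_s=0$ elsewhere.

(a) The query with coordinates $\ln(1+\alpha(i))$ gives position $s$ the logit $\ln(1+a_s)$. The output of this head and that of a head with query zero are
$$
\mathbf o=\frac{\sum_{s\le t}(1+a_s)\mathbf v_s}{t+\|\alpha\|_1},\qquad
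\mathbf o'=\frac1t\sum_{s\le t}\mathbf v_s.
$$
The required sum is $(t+\|\alpha\|_1)\mathbf o-t\,\mathbf o'$. Each product takes two squaring units, since $4yz=(y+z)^2-(y-z)^2$.

(b) Use the query $\ln(4P^2)\,\alpha$, and suppose first that $\alpha\ne0$. A position with $a_s=1$ has the largest logit, so its attention weight is at least $1/P$. Every other position has weight at most $1/(4P^2)$. Hence an output coordinate is at least $1/P$ if the required bit is one, and at most $1/(4P)$ otherwise. The filter
$$
z\mapsto\mathrm{ReLU}(4Pz-2)-\mathrm{ReLU}(4Pz-3)
$$
returns the bit exactly, even after an error of $1/(4P)$ in $z$. To cover $\alpha=0$, take the conjunction of the result with $\bigvee_i\alpha(i)$. A conjunction or disjunction of any number of bits takes at most two ReLU units. ∎

### B.3 Proof of Lemma 3

At $j=0$ the only stack is $Z$, so (4) holds and $F_0=\mathbf e_Z$. Let $j\ge1$, and assume (4) at all earlier times. Split the runs according to the length of $\gamma$ in their last move:
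$$
\Psi_j(B\beta)=\sum_Ap_j(A\to\lambda)\Psi_{j-1}(AB\beta)+\sum_Dp_j(D\to B)\Psi_{j-1}(D\beta)+\Pi(\beta).
$$
Here $\Pi(\lambda)=0$ and $\Pi(C\beta')=\sum_Ep_j(E\to BC)\Psi_{j-1}(E\beta')$. Apply (4) to $\Psi_{j-1}(AB\beta)$ and use (2). This gives
$$
\Psi_j(B\beta)=\sum_D\sum_{i<j}\alpha_j^{B,D}(i)\,\Psi_i(D\beta)+\Pi(\beta).\tag{6}
$$
Summing (6) over $\beta$ gives (5).

Now put $\beta=C\beta'$ in (6), and apply (4) to each $\Psi_i(DC\beta')$. The coefficient of $\Psi_k(E\beta')$ is the right side of (3). This proves (4) at time $j$. ∎

### B.4 Construction of the transformers

**Proof of Theorem 1.** All terms in (2), (3) and (5) are nonnegative. The indicators of positivity therefore satisfy the same equations with $\vee,\wedge$ in place of $+,\times$. In this proof $\tau_j$ and $\alpha_j$ denote these indicators.

Pad $\tau_j$ with zeros and cut it into $\lceil M/r\rceil$ blocks of $r$ bits, with $F_j[\bot]$ in the last block. Thought $(j,b)$ will be block $b$ of $\tau_j$. Thoughts appear in lexicographic order.

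*Embedding.* We reserve disjoint coordinates for a one-hot word, an $r$-bit block, a state, the position embedding, and buffers. The start symbol has $\tau_0$ in its state field. The position embedding has the following one-hot parts, each zero where it does not apply:

- a word tag $\mathbf e_j$ at $w_j$;
- a thought tag $\mathbf e_j$ and a block number $\mathbf e_b$ at thought $(j,b)$, and the thought tag $\mathbf e_0$ at the start symbol;
- a task $(\mathbf e_j,\mathbf e_b)$ at the position just before thought $(j,b)$.

Heads write only to buffers. Every MLP but the last passes on the fields that it does not change. In both layouts, the position with task $(j,b)$ can attend to $w_j$ and to all the blocks of earlier states. Assume inductively that all earlier thoughts are correct.

*Unpacking layer.* This layer uses no attention. At each thought, the MLP copies the block into its place in the state field, by conjunctions with the block number. For $i<j$, the disjunction of the state fields with thought tag $\mathbf e_i$ is now $\tau_i$. State fields at words are zero.

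*First attention layer.* Apply Lemma 2(b) to the word tags with weights $\mathbf e_j$, and to the thought tags with weights $\mathbf e_{j-1}$. Both weight vectors are linear functions of the task. This recovers $w_j$ and $\tau_{j-1}$. The MLP then evaluates (2). There are $O(n)$ bits $\alpha_j^{B,D}(i)$, and each depends on $O(1)$ available bits.

*Second attention layer.* For each pair $(B,D)$, apply Lemma 2(b) to the thought tags and state fields, with weights $\alpha_j^{B,D}$. These weights are supported on $i<j$, so the result is $\bigvee_{i<j}\alpha_j^{B,D}(i)\tau_i$. By (3) and (5), each bit of $\tau_j$ is now a function of $O(1)$ available bits. The MLP computes $\tau_j$, selects block $b$ using the task, and sets all other output coordinates to zero. This completes the induction.

Each layer uses $O(1)$ heads. Each MLP is a constant-depth circuit with $O(n)$ gates, so the width is $O(n)$. There are $P=O(n^2)$ positions. With $O(\log n)$ bits, every attention output can be computed within $1/(4P)$, and the filter removes this error.

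If $r=M$, identify the block field with the state field and omit the unpacking layer. There are then $2n+1$ positions, each costing $O(n^2)$ operations. ∎

**Proof of Theorem 2.** Use the two-layer construction with real-valued states, and add the position number to the position embedding. Replace each use of Lemma 2(b) by Lemma 2(a). This is allowed because every selected tag now occurs exactly once.

In the first layer the weights are one-hot, so the queries $(\ln2)\mathbf e_j$ and $(\ln2)\mathbf e_{j-1}$ are linear in the task. The first MLP computes (2) by products, and also the numbers $\ln(1+\alpha_j^{B,D}(i))$. The second MLP computes (3), (5) and then (1). It outputs $\tau_j$, together with the distribution in a separate field that later steps ignore. Lemmas 1 and 3 give part 1.

The computation is equally exact for soft words. The number $F_n[\bot]$ is linear in each $x_j$ and equals $I(w)$ on one-hot inputs. So it equals $I_n(x)$, which gives part 2.

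For part 3, suppose that rounding multiplies each coordinate by a factor in $[e^{-\eta},e^\eta]$. Say that a number has *error* $h$ if it is within a factor $e^{\pm h\eta}$ of its true value. Errors add in a product. A sum of nonnegative terms has at most the largest error of its terms.

We claim that $X_j[\,\cdot\,;k,\cdot,\cdot]$ has error $j-k$ for $k<j$, and that $F_j$ has error $j$. By induction, $\alpha_j(i)$ has error $j-1-i$. Every nonzero term of (3) then has error $j-1-k$, and every term of (5) has error $j-1$. Rounding adds one, which proves the claim. The rounded ratios in (1) thus have error $2n$, and we take $\eta=\varepsilon/(2n)$. This needs $O(\log(n/\varepsilon))$ bits of mantissa.

It remains to bound the exponents. Let $p_{\min}$ be the least positive rule weight and $g=|\Gamma|$. The same induction shows that a nonzero $X_j[\,\cdot\,;k,\cdot,\cdot]$ lies between $p_{\min}^{j-k}$ and $(g(g+1)n+1)^{j-k}$. Nonzero entries of $F_j$ and of (1) lie between $p_{\min}^{n+1}$ and $1$. So $O(\log n)$ bits of exponent suffice. ∎

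### B.5 Two hard languages

We use two kinds of brackets, indexed by $0$ and $1$. An *entry* is a flag, $+$ or $-$, followed by a string of brackets. A *list* is a nonempty sequence of entries followed by $\#$. A *table* is a nonempty sequence of lists followed by any number of blanks. A *selection* picks one entry from each list. It is *balanced* if the concatenation of the chosen bracket strings is well nested.

Let $L_\exists$ consist of the tables that have a balanced selection of entries flagged $+$. A pushdown automaton can guess the selection, so $L_\exists$ is context-free. Let $L_1\subseteq L_\exists$ consist of the members with exactly one $+$ in each list. This extra condition is regular, so $L_1$ is context-free too.

Let $\mathcal A_1,\mathcal A_2$ be automata whose states and letters have binary codes of one common length. For a code $c$, let $\mathrm{push}(c)$ be the corresponding string of opening brackets. Let $\mathrm{pop}(c)$ be the string that closes it. Given $\ell$ and nonempty state sets $U,U',V,V'$, form these lists in order:

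1. $\mathrm{push}(u)$ for $u\in U$;
2. $\ell$ copies of the list of all $\mathrm{pop}(u)\,\mathrm{push}(a)\,\mathrm{push}(u')$ with $u\xrightarrow{a}u'$ in $\mathcal A_1$;
3. $\mathrm{pop}(u')$ for $u'\in U'$;
4. $\mathrm{push}(v')$ for $v'\in V'$;
5. $\ell$ copies of the list of all $\mathrm{pop}(v')\,\mathrm{pop}(a)\,\mathrm{push}(v)$ with $v\xrightarrow{a}v'$ in $\mathcal A_2$;
6. $\mathrm{pop}(v)$ for $v\in V$.

**Lemma 4.** The balanced selections correspond bijectively to the pairs of paths of length $\ell$ with the same label, one in $\mathcal A_1$ from $U$ to $U'$ and one in $\mathcal A_2$ from $V$ to $V'$.

*Proof.* All codes have the same length, so each pop tests and removes exactly one code. Parts 1–3 succeed exactly when the chosen transitions form a path from $U$ to $U'$. They leave its label on the stack, with the last letter on top. Parts 4–6 then empty the stack exactly when their transitions, read backwards, form a path from $V$ to $V'$ with that label. ∎

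### B.6 Proof of Theorem 3

Take a PCFG whose support is $L_1$. To obtain one, take a grammar for $L_1$ without useless symbols, and give all rules the same small weight so that the total weights converge. Then normalize as in B.1.

**The instance.** Let both automata have the states $\{0,1\}^k$, and the transitions $c_0\cdots c_{k-1}\xrightarrow{a}c_1\cdots c_k$ for all bits $a,c_0,\dots,c_k$. Let $\ell=k^2$, and let all four state sets be full. The table has length $O(k^32^k)$. Choose the largest $k$ for which it fits in $n$ symbols, and pad it with blanks. Then $2^k=\Omega(n/\log^3n)$ and $\sigma=2^{O(k)}$. We assume that $n$ is large.

Substitute into $I_n$ as follows. At a position that is not a flag, use the one-hot vector of its symbol. At a flag, give $-$ the weight $1$. Give $+$ a fresh variable in parts 2 and 5, and the weight $1$ elsewhere. Give all other symbols the weight $0$. Call the resulting polynomial $\Phi$.

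By Lemma 4, the monomials of $\Phi$ correspond bijectively to the choices of *letter bits* $a_1,\dots,a_\ell$ and *state bits* $c^\theta_1,\dots,c^\theta_{\ell+k}$ for the two *sides* $\theta=1,2$. The list for transition $t$ on side $\theta$ is called the *slot* $(\theta,t)$. A monomial contains exactly one variable from each of the $2\ell$ slots. That variable specifies the bits $a_t,c^\theta_t,\dots,c^\theta_{t+k}$, and we say that the slot *sees* these bits. Consecutive slots on one side see $k$ common state bits.

A set $J$ of slots *cuts* a bit if the bit is seen both inside and outside $J$.

**Claim 1.** If $2k\le|J|\le2\ell-2k$, then $J$ cuts at least $2k$ bits.

If both sides have slots inside and outside $J$, then $J$ cuts $k$ state bits on each side. Otherwise, after complementing $J$ if necessary, $J$ lies within one side. It then cuts $|J|\ge2k$ letter bits.

**Claim 2.** Partition the slots into $h$ parts, each of size at least $2k$. Then at least $k(h-2)/2$ bits are seen by two different parts.

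Call $(\theta,t)$ a *break* if $(\theta,t)$ and $(\theta,t+1)$ lie in different parts. On each side choose the first break, and then repeatedly the first break at least $k$ slots after the last chosen one. Say that $b$ breaks are chosen in total. Each gives $k$ state bits seen by two parts, and these sets of bits are disjoint.

Set aside the $k-1$ slots after each chosen break. The other slots form at most $b+2$ intervals, each within a single part. At most $b(k-1)/(2k)\le b$ parts lie wholly among the slots set aside. Hence $h\le2b+2$, and the claim follows.

**Parse trees.** Join the $K$ formulas into one circuit, by identifying each leaf $y_i$ with the root of its formula. Call these roots *stored* gates. After the substitution, delete the gates that compute zero, and then those with no path to the output.

A *parse tree* unfolds the circuit from the output. It takes one input of each sum and both inputs of each product. There is no cancellation, so the monomials of the parse trees are exactly those of $\Phi$.

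Every gate $f$ occurs in some parse tree. Replacing the subtree at that occurrence by any other parse subtree of $f$ gives another parse tree. This has two consequences.

First, all monomials of $f$ use the same set $J(f)$ of slots, each once. A sum has the same set as its inputs. A product has the disjoint union of the sets of its inputs.

Second, graft the subtree at $f$ from one parse tree into another. The result must be a monomial of $\Phi$, so the inside of the first tree and the outside of the second agree on the bits that both see. Therefore:

$(\ast)$ Every bit cut by $J(f)$ has the same value in all monomials that have a parse tree through $f$.

**Counting.** Call $f$ *middle* if $2k\le|J(f)|\le2\ell-2k$, and *large* if $|J(f)|>2\ell-2k$. Fix one parse tree for each monomial. By Claim 1 and $(\ast)$, the trees that contain a stored middle gate account for at most a fraction $K2^{-2k}$ of the monomials.

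Consider any other tree. Its root is stored and large. Let $f_0$ be a stored large gate in the tree with no other such gate below it. Walk down the tree from $f_0$, and at each product enter the input with more slots. The number of slots at most halves in one step.

Put $h=\lfloor\log_4(k/2)\rfloor$. For $i=1,\dots,h$, let $f_i$ be the first gate on the walk with $|J(f_i)|\le|J(f_{i-1})|/2$. Then $|J(f_i)|>|J(f_{i-1})|/4$. Since $|J(f_0)|\ge k^2$, all these gates exist and $|J(f_h)|\ge2k$.

Every gate on the walk after $f_0$, up to and including $f_h$, is middle or large, and so it is not stored. This part of the walk therefore lies within the formula of $f_0$. A formula is a tree, so $f_h$ determines the walk from $f_0$ to $f_h$. Hence there are at most $K\sigma$ possible sequences $(f_1,\dots,f_h)$.

The nested sets $J(f_1)\supset\dots\supset J(f_h)$ divide the slots into $h+1$ parts, each of size at least $2k$. A bit seen by two parts is cut by some $J(f_i)$. By Claim 2 and $(\ast)$, each sequence accounts for at most a fraction $2^{-k(h-1)/2}$ of the monomials. Altogether,
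$$
1\le K\,2^{-2k}+K\sigma\,2^{-k(h-1)/2}.
$$
We have $\sigma=2^{O(k)}$ and $h\to\infty$. For large $n$ the second term is thus at most the first. So $K\ge2^{2k-1}=\Omega(n^2/\log^6n)$. ∎

### B.7 Proof of Theorem 4

The language is $L_\exists$. To simulate a shallow reasoner, store its thoughts and recompute each step in logarithmic space. The number of thoughts is at most the volume. So the assumption puts $L_\exists$ in polynomial time and space $O(n^{2-\varepsilon})$.

**Short distances.** Given two automata, add a fresh letter with a loop at every state of both. Their product graph has at most $m^2$ vertices. Let $\ell=\lceil m^{\varepsilon/4}\rceil$.

Use Lemma 4 with singleton state sets and with all flags equal to $+$. For any $h\le2\ell$, the test $\operatorname{dist}(y,z)\le h$ in the product graph becomes a membership test in $L_\exists$. The table has length $O(\ell m\log m)$, and each of its symbols can be recomputed in logarithmic space. Each test therefore takes polynomial time and space
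$$
O\big((\ell m\log m)^{2-\varepsilon}\big)=O(m^{2-\varepsilon/4}).
$$

**Long distances.** Keep a set $H$ of checkpoints, which initially contains only the pair of start states. Suppose that some vertex $z$ has $\operatorname{dist}(H,z)=2\ell$. Then find a vertex $y$ with $\operatorname{dist}(H,y)\le\ell$ and $\operatorname{dist}(y,z)\le\ell$, add it to $H$, and repeat. Both searches take polynomially many short-distance tests.

The path from $H$ through $y$ to $z$ is a shortest path. Its last $\ell$ vertices were at distance more than $\ell$ from $H$, and they are now within distance $\ell$. So at most $m^2/\ell$ checkpoints are added.

All checkpoints are reachable. When the loop ends, every reachable vertex is within distance $2\ell$ of $H$. We can therefore test whether some pair of accepting states is reachable. The time is polynomial, and the space is $O(m^{2-\varepsilon/4}\log m)=O(m^{2-\varepsilon/5})$. This proves part 1.

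**Planning.** A STRIPS instance has an initial assignment to $\nu$ Boolean variables and a goal, which is a conjunction of literals. Each action has a conjunction of literals as its precondition, and it sets some variables to constants.

Split the variables into two halves. For each half, form an automaton whose states are the assignments to that half and whose letters are the actions. It checks its half of each precondition and applies its half of each effect. It accepts when its half of the goal holds. A sequence of actions is a valid plan exactly when both automata accept it.

Here $m\le\mu2^{\lceil\nu/2\rceil}$, and the automata can be generated on demand in space $O(\nu+\log\mu)$. Part 2 now follows from part 1. ∎
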